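# Matching Seeded Belief Propagation without Seeds in Sparse Signed Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a balanced signed network, communities are nested inside two opposing meta-groups, and an estimate of the meta-groups can expose communities whose own signal is below the Kesten–Stigum threshold. Belief propagation with a vanishing fraction of revealed labels exploits such effects, and its accuracy is the usual prediction for efficient algorithms. We show that the revealed labels are unnecessary. Consider any signed or unsigned block model with bounded average degree, a fixed number of communities and known positive rates. For every $\zeta>0$, an algorithm that sees only the network and runs in time $O(n^{1+\zeta})$ comes within $\zeta$ of the predicted accuracy, evaluated at any smaller average degree. It returns $n^{o(1)}$ candidate labelings in general, and a single one when the communities have equal sizes and the rates satisfy a rank condition. In the symmetric balanced block model, we deduce that communities can be detected strictly below their Kesten–Stigum threshold once the meta-groups are above theirs.

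## 1 Introduction

When a network has bounded average degree, its communities cannot be recovered exactly, and the question is how much of them an efficient algorithm can recover. For the stochastic block model (SBM), Decelle et al. (2011) predicted the answer: the accuracy of belief propagation (BP) started from an infinitesimal amount of information. One way to make this benchmark precise is to reveal a fraction $\epsilon$ of the labels, run BP, and let $\epsilon\to0$ (Zhang et al., 2014; Kanade et al., 2016). We call this *seeded BP*.

Signed networks show why the benchmark involves more than one threshold. Structural balance (Harary, 1953; Tang and Zhu, 2025) leads to the balanced stochastic block model (BSBM) of Chen et al. (2026), in which each community belongs to one of two meta-groups. Those authors argue that balance is a global source of information, and they establish strong consistency when degrees are at least logarithmic. Their hierarchy suggests a mechanism in sparse networks. Signs across the whole network partly reveal the meta-groups. This indicates which edges matter for splitting each meta-group, and communities may then become visible at a second threshold. In a general block model this can happen repeatedly.

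Earlier work treats the first threshold. Above the Kesten–Stigum (KS) bound, path counts and spectral methods give some correlation with the labels (Massoulié, 2014; Mossel et al., 2018; Bordenave et al., 2018; Abbe and Sandon, 2018; Dong and McKenzie, 2026), also when edges carry marks (Heimlicher et al., 2012; Stephan and Massoulié, 2022). Following such an estimate with local BP is optimal for two symmetric communities (Mossel et al., 2016; Yu and Polyanskiy, 2024), and for more communities under additional signal conditions (Chin and Sly, 2021; Gu and Polyanskiy, 2023). These arguments use one global step. They do not pass a second threshold, where the relevant operator depends on beliefs computed from the same graph. Li and Peel (2026) report that BP and spectral clustering do differ at finer resolutions. To our knowledge, no efficient algorithm was known to match seeded BP in a general sparse block model.

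Our results assume a fixed number of communities, bounded average degree and known positive rates. They have three parts.

1. We extend the KS condition to situations where part of the community structure has already been found. We give an algorithm that crosses every threshold of this kind. Its analysis needs only local counts in the graph.
2. We prove that the algorithm matches seeded BP at any smaller average degree. It outputs a short list in general, and one labeling under a rank condition (Theorem 1).
3. For the symmetric BSBM, we give an explicit region below the KS bound in which communities are detectable. For four communities, in a large-degree limit, the required signal is halved, and this factor is optimal (Theorem 2).

Several tools are borrowed. Held-out edges are used by Abbe and Sandon (2015) to compare neighborhoods, and by Hopkins and Steurer (2017) to select among candidates. Our comparison of observations is a variance form of the less-noisy order (Makur and Polyanskiy, 2018). Proposition 2 is an analogue, around an informative fixed point, of the robust reconstruction theorem of Janson and Mossel (2004). Successive thresholds under vanishing side information also appear in multi-index models (Troiani et al., 2025).

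Section 2 defines the model and the benchmark. Section 3 describes the estimator, Section 4 states the main theorems, and Section 5 concludes. Proofs are in the Appendix.

## 2 Sparse Balanced Stochastic Block Model

Let the labels $z_1,\dots,z_n\in[K]$ be independent with law $\pi$. Given $z$, the entries $A_{ij}=A_{ji}\in\{-1,0,1\}$, $i<j$, are independent, with
$$\Pr(A_{ij}=s\mid z)=M^s_{z_iz_j}/n,\qquad s=\pm1, \tag{1}$$
for symmetric matrices $M^+$ and $M^-$. The BSBM is the case
$$M^s_{ab}=nP_{ab}\,\{1+s\,\eta_{ab}\,\nu(a)\nu(b)\}/2 .$$
Here $P_{ab}$ is the edge probability, $\nu:[K]\to\{\pm1\}$ gives the meta-groups, and $\eta_{ab}\ge0$ is the strength of the signs.

**Assumption 1.** The number $K\ge2$, the vector $\pi$ and the matrices $M^\pm$ are known and do not depend on $n$. All entries of $\pi$ and $M^\pm$ are positive.

This assumption holds throughout. Unsigned SBMs are covered by attaching fair random signs to their edges.

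The *confusion matrix* $\rho(\hat z)$ of a labeling $\hat z\in[K]^n$ has as its $(a,c)$ entry the fraction of community $a$ that is labeled $c$. A confusion matrix $\rho$ determines an accuracy $\sum_a\pi_a\rho_{aa}$. It also determines the normalized mutual information $\mathrm{NMI}(\rho)=2I(z;\hat z)/\{H(z)+H(\hat z)\}$ of the joint law $\pi_a\rho_{ac}$.

The *tree of density* $t>0$ has a root with label drawn from $\pi$. A node with label $a$ has, independently for each $b$ and $s$, a $\mathrm{Poisson}(tM^s_{ab}\pi_b)$ number of children with label $b$ joined to it with sign $s$. At $t=1$ this is the local limit of (1).

Suppose that we observe the signed tree, and that each label is revealed independently with probability $\epsilon$. BP computes the posterior law of the root label. Let $\mathcal R(t,\epsilon)$ be the closure of the set of confusion matrices of all randomized estimators of that label. The benchmark is
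$$\mathcal R(t)=\bigcap_{\epsilon>0}\mathcal R(t,\epsilon),\qquad \mathrm{acc}(t)=\max_{\rho\in\mathcal R(t)}\sum_a\pi_a\rho_{aa}.$$
By compactness, $\mathrm{acc}(t)$ is the limiting accuracy of seeded BP as $\epsilon\to0$. It is nondecreasing in $t$, since edges can be deleted at random.

## 3 Estimation by Successive Refinement

Fix $\tau\in(0,1)$. Give each edge a random direction and a uniform time in $[0,1]$. Edges with time at most $\tau$ form the undirected *main graph* $G$, which is reused at every step. The other edges form a *reserve*. A *batch of length* $\delta$ is the next unused time interval of that length, and $F^s_{ij}$ counts its edges of sign $s$ from $i$ to $j$.

On $\mathbb R^K$ we use the inner product $\langle u,v\rangle=\sum_a\pi_au_av_a$ and the associated vector and operator norms. The matrices $L_s=\tau M^s\operatorname{diag}(\pi)$ are self-adjoint. The *profile* of $x\in\mathbb R^n$ is the vector with entries $\bar x_a=(n\pi_a)^{-1}\sum_{i:z_i=a}x_i$.

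**Hints.** Let $x\in\{0,1\}^n$ be any estimate computed so far. Using a new batch, give node $i$ the two counts $\sum_jF^\pm_{ij}x_j$. In the Poisson version of the model (Appendix A.1), these are conditionally independent Poisson variables with means
$$\frac{\delta}{2\tau}\,(L_\pm\bar x)_{z_i}. \tag{2}$$
However $x$ depends on $G$, the law of the counts depends on $G$ only through $K$ numbers. This is what allows us to reuse $G$.

In general, *hints with rate matrix* $w\in[0,\infty)^{K\times q}$ are independent variables $Y_{ij}\sim\mathrm{Poisson}(w_{z_ij})$, $j\le q$. We allow $q=0$. Communities with equal rows of $w$ form a *cell*. Let $\mathcal H\subseteq\mathbb R^K$ be the space of vectors that are constant on cells, and let $\Pi$ be the orthogonal projection onto $\mathcal H^\perp$. We call $w$ *equitable* if $L_\pm\mathcal H\subseteq\mathcal H$.

**Weighted paths.** For $R\ge1$, a *decoration* $\omega$ is a rooted signed tree of depth at most $R$, with hints at the nodes of depth less than $R$, up to isomorphism. Let $D(\omega)$ be the diagonal matrix whose $a$th entry is the probability of seeing $\omega$ in the tree of density $\tau$ with root label $a$. A *local rule* is a randomized map from decorations to $[K]$.

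A *word* is a sequence $\xi=(s_1,\omega_1,\dots,s_\ell,\omega_\ell)$ with $\ell\ge1$. For a function $g$ on words of bounded length, let $g_\ell$ be its restriction to length $\ell$, and put
$$\Gamma(g)=\sum_\xi g(\xi)\,L_{s_1}D(\omega_1)\cdots L_{s_\ell}D(\omega_\ell),\qquad |g|=\sum_\ell\|\Gamma(g_\ell^2)\|^{1/2}.$$
We call $g$ a *weight* if $|g|<\infty$, and *open* if it does not depend on the last decoration. For a sum over paths weighted by $g$, the matrix $\Gamma(g)$ describes the signal and $|g|$ bounds the noise.

**Definition 1.** The rate matrix $w$ is *stable* if it is equitable and there is $C<\infty$ such that $\|\Gamma(g)\Pi\|\le C|g|$ for all $R$ and all open weights $g$.

For example, suppose that there are no hints and that the single cell is equitable. Take $g=1$ on words of length $\ell$. Then $\|\Gamma(g)\Pi\|/|g|=(\kappa_2^2/\kappa_1)^{\ell/2}$, where $\kappa_1,\kappa_2$ are the two eigenvalues of $L_++L_-$ of largest modulus. So the classical KS condition $\kappa_2^2>\kappa_1$ implies instability.

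The algorithm needs a few pieces of information about the unknown labels, which we call *guesses*. They total $O((\log\log n)^2)$ bits, so it tries them all.

> **Algorithm 1 (successive refinement).** For each sequence of guesses:
>
> 1. Start with no hints.
> 2. Guess an approximation $w$, from a fixed finite set, of the current rate matrix.
> 3. If $w$ is stable, apply a local rule at every node, add the labeling to the list, and end this run.
> 4. Otherwise compute $x\in\{0,1\}^n$ whose hints will split a cell. If $w$ is not equitable, read $x$ off the current hints. If it is equitable, use the inner iterations.
> 5. Append the hints (2) and return to step 2.

**Inner iterations.** A self-avoiding path $(v_1,\dots,v_\ell)$ in $G$ *spells* $\xi$ if two conditions hold. First, its edges have signs $s_2,\dots,s_\ell$. Second, once these edges are deleted, the depth-$R$ neighborhoods of $v_1,\dots,v_\ell$ are disjoint trees with decorations $\omega_1,\dots,\omega_\ell$. Here the neighborhood of $v_i$ consists of the nodes at distance less than $R$, called *inner nodes*, and all edges incident to them.

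Let $g*g'$ be the concatenation product, $(g*g')(\xi)=\sum_{\xi=\xi'\xi''}g(\xi')g'(\xi'')$. For a suitable weight $g$ and an integer $k$, let $B^s_{jv}$ be the sum of $g^{*k}(\xi)$ over the paths from $j$ to $v$, where $\xi$ is the word with $s_1=s$ that the path spells. One iteration replaces $y\in\mathbb R^n$ by
$$y'=\frac{2\tau}{\delta}\sum_{s}F^sB^sy, \tag{3}$$
using a new batch of length $\delta=2^{-k}$. The paths multiply the signal-to-noise ratio by a factor exponential in $k$. The batch gives up part of that gain, but it makes the coordinates independent again. Letting $k$ rise and then fall takes the ratio from order $1/n$ to a constant, while using an arbitrarily small part of the reserve.

**Outer iterations.** Each pass through steps 2–5 increases the number of cells, so there are at most $K-1$ refinements.

**Proposition 1.** *Let $\mathcal T$ be a relatively open set of confusion matrices. Suppose that every stable $w$ admits a local rule whose confusion matrix on the tree of density $\tau$ is in $\mathcal T$. Then for every $\zeta>0$ there are a compact set $\mathcal T'\subseteq\mathcal T$ and an implementation of Algorithm 1 that lists $n^{o(1)}$ labelings in $O(n^{1+\zeta})$ arithmetic operations. For large $n$, with probability at least $1-\zeta$, one of them has its confusion matrix in $\mathcal T'$.*

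The next result shows that stopping at a stable $w$ loses nothing.

**Proposition 2.** *Let $w$ be stable and $t<\tau$. Every $\rho\in\mathcal R(t)$ is a limit of confusion matrices of local rules that use the tree of density $\tau$, hints with rate matrix $w$, and no revealed labels.*

## 4 Accuracy and the Gain from Balance

We first treat general rates and then specialize to the symmetric BSBM.

**Theorem 1.** *Under Assumption 1, fix $t<1$, $\rho\in\mathcal R(t)$ and $\zeta>0$. Each task below is solved by a randomized algorithm that sees only $A$, uses $O(n^{1+\zeta})$ arithmetic operations, and succeeds with probability at least $1-\zeta$ for large $n$.*

*(a) List $n^{o(1)}$ labelings, one of which has a confusion matrix entrywise within $\zeta$ of $\rho$.*

*(b) If $M^+$ and $M^-$ have no common null vector: output one labeling with $\mathrm{NMI}(\rho(\hat z))\ge\mathrm{NMI}(\rho)-\zeta$.*

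*(c) If in addition $\pi$ is uniform: output one labeling whose confusion matrix is entrywise within $\zeta$ of $\rho$ after a permutation of the communities.*

The theorem needs no symmetry, no lower bound on the signal, and no uniqueness of BP fixed points. The restriction $t<1$ costs accuracy only where the benchmark jumps.

**Corollary 1.1.** *Under the assumptions of Theorem 1(c), the following holds for all but countably many $t>0$. In the model with rates $tM^\pm$, for every $\zeta>0$, an algorithm with the guarantees of Theorem 1 has accuracy at least $\mathrm{acc}(t)-\zeta$, up to a permutation of the labels.*

**Remark 1.** The algorithms depend on the parameters through constants obtained by compactness, and we give no bounds on those constants. We also do not prove that seeded BP is optimal among efficient algorithms. That is the other half of the prediction of Decelle et al. (2011).

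Now consider the symmetric BSBM analyzed by Chen et al. (2026), at bounded degree. Let $K\ge4$ be even, let $\pi$ be uniform, and let each meta-group contain $K/2$ communities. Within a community, $nP_{aa}=p_{\rm in}>0$ and $\eta_{aa}=\eta_{\rm in}\in[0,1)$. Between communities, $nP_{ab}=p_{\rm bt}>0$ and $\eta_{ab}=\eta_{\rm bt}\in(0,1)$. Put $r_s^{\rm in}=p_{\rm in}(1+s\eta_{\rm in})/2$ and $r_s^{\rm bt}=p_{\rm bt}(1+s\eta_{\rm bt})/2$. The eigenvalues of $M^s/K$ are
$$f_s=\frac{r_s^{\rm in}-r_s^{\rm bt}}K,\qquad e_s=\frac{s\,p_{\rm bt}\eta_{\rm bt}}2+f_s,\qquad d_s=\frac{p_{\rm bt}}2+f_s .$$
They belong, respectively, to contrasts inside the meta-groups, to $\nu$, and to the constant vector. Define
$$\lambda_1=\sum_s\frac{e_s^2}{d_s},\qquad \lambda_2=\sum_s\frac{f_s^2}{d_s},\qquad \theta=\max_s\frac{|e_s|}{d_s}<1 .$$
The KS condition is $\lambda_1>1$ for the meta-groups and $\lambda_2>1$ for the communities inside them. Both already weight each edge optimally by its sign.

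A labeling *splits a meta-group with margin* $c_0$ if $|\rho_{ac}(\hat z)-\rho_{bc}(\hat z)|\ge c_0$ for some $c$ and some $a,b$ with $\nu(a)=\nu(b)$.

**Theorem 2.** *Consider the symmetric BSBM above, with known parameters.*

*(a) Suppose that $\lambda_1>1$ and*
$$\lambda_2\left\{1+\Big(1-\frac1{\lambda_1}\Big)\frac{1-\theta}{1+3\theta}\right\}>1. \tag{4}$$
*For every $\zeta>0$ there are $c_0>0$ and an algorithm using $O(n^{1+\zeta})$ operations whose output splits a meta-group with margin $c_0$, with probability at least $1-\zeta$ for large $n$.*

*(b) Suppose that $K=4$ and $2\sum_sf_s^2/\min(r_s^{\rm in},r_s^{\rm bt})<1$. For every $c_0>0$, every estimator splits a meta-group with margin $c_0$ with probability $o(1)$.*

For example, take $K=4$, $p_{\rm in}=65$, $p_{\rm bt}=40$ and $\eta_{\rm in}=\eta_{\rm bt}=0.3$. Then $\lambda_1\approx4.86$ and $\lambda_2\approx0.90$, while the left side of (4) is about $1.09$.

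**Remark 2.** Let $K=4$ and $\eta_{\rm in}=\eta_{\rm bt}=\eta$. After $n\to\infty$, let $\eta\to0$ and $p_{\rm bt}\eta^2\to\infty$ with $\lambda_2$ fixed. Then $\theta\to0$, $\lambda_1\to\infty$ and $\min(r_s^{\rm in},r_s^{\rm bt})/d_s\to1$. The two parts of Theorem 2 therefore meet at $\lambda_2=1/2$. In this limit $\lambda_2$ is also the KS ratio of the unsigned network, whose threshold at large degree is $1$ (Mossel et al., 2023). A single sign carries almost no information here, yet balance across the network halves the signal required.

## 5 Conclusion

In sparse block models with known positive rates, a vanishing fraction of revealed labels can be replaced by an arbitrarily small fraction of held-out edges. In the BSBM this quantifies a global benefit of balance: the meta-groups lower the threshold for the communities inside them. We have not treated unknown parameters, zero rates or a growing number of communities. It would also be useful to know whether a practical procedure, such as randomly initialized BP, has the same guarantee.

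## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient algorithms for recovery. *FOCS*.

Abbe, E. and Sandon, C. (2018). Proof of the achievability conjectures for the general stochastic block model. *Comm. Pure Appl. Math.* 71.

Bordenave, C., Lelarge, M. and Massoulié, L. (2018). Nonbacktracking spectrum of random graphs. *Ann. Probab.* 46.

Chen, Y., Tang, W. and Zhu, J. (2026). Balanced stochastic block model for community detection in signed networks. arXiv:2602.14942.

Chin, B. and Sly, A. (2021). Optimal reconstruction of general sparse stochastic block models. Preprint.

Decelle, A., Krzakala, F., Moore, C. and Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84.

Dong, D. and McKenzie, T. (2026). Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802.

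Gu, Y. and Polyanskiy, Y. (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. *COLT*.

Harary, F. (1953). On the notion of balance of a signed graph. *Michigan Math. J.* 2.

Heimlicher, S., Lelarge, M. and Massoulié, L. (2012). Community detection in the labelled stochastic block model. arXiv:1209.2910.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

Janson, S. and Mossel, E. (2004). Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.* 32.

Kanade, V., Mossel, E. and Schramm, T. (2016). Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory* 62.

Li, J. and Peel, L. (2026). Detectability of minority communities in networks. arXiv:2604.18565.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory* 64.

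Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* 26.

Mossel, E., Neeman, J. and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica* 38.

Mossel, E., Sly, A. and Sohn, Y. (2023). Exact phase transitions for stochastic block models and reconstruction on trees. *STOC*.

Polyanskiy, Y. and Wu, Y. (2018). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

Stephan, L. and Massoulié, L. (2022). Non-backtracking spectra of weighted inhomogeneous random graphs. *Math. Stat. Learn.* 5.

Tang, W. and Zhu, J. (2025). Population-level balance in signed networks. *J. Amer. Statist. Assoc.* 120.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2025). Fundamental computational limits of weak learnability in high-dimensional multi-index models. *AISTATS*.

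Yu, Q. and Polyanskiy, Y. (2024). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory* 70.

Zhang, P., Moore, C. and Zdeborová, L. (2014). Phase transitions in semisupervised clustering of sparse networks. *Phys. Rev. E* 90.

## Appendix A Proof of Proposition 1

Constants $C$ may change from line to line. They never depend on $n$, $k$ or $\ell$.

### A.1 Poissonization and local counts

For each ordered pair $(i,j)$, including $i=j$, and each sign $s$, let edges arrive during $[0,1]$ as an independent Poisson process of rate $M^s_{z_iz_j}/(2n)$. Loops are discarded from $G$.

Put $M_*=\max_{a,b}(M^+_{ab}+M^-_{ab})$. A simple signed graph with $m$ edges is at most $\exp(M_*m/n+M_*/2)$ times as likely under (1) as in this model. Its times and directions have the same conditional law in both. Since $m\le M_*n$ with probability $1-o(1)$, failure probabilities transfer to (1) at the cost of a constant factor and an additive $o(1)$. We therefore work in the Poisson model.

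We condition on $z$. We may assume that community $a$ has $n\pi_a+O(n^{2/3})$ nodes, and that its number of nodes among the first $\lceil\log\log n\rceil$ tends to infinity.

We follow the run in which all guesses are right. Each right guess is a function of $z$ and of the data already used. So each new batch has independent Poisson counts, conditionally on the past. Failure probabilities in Sections A.3 and A.4 are conditional on the past, outside finitely many events of probability $o(1)$ from the next lemma.

**Lemma 1.** *Fix an outer iteration, a depth $R$ and a finite set $\Omega$ of decorations. There is $c_1>0$ such that the following hold with probability $1-o(1)$, with $D$ computed from the actual rate matrix.*

*(i) For all $a,b$ and all words $\xi$ of length $\ell\le c_1\log n$ with decorations in $\Omega$, the number $N$ of paths from community $a$ to community $b$ that spell $\xi$ satisfies*
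$$\Big|\frac N{n\pi_a}-\big[D(\omega_1)L_{s_2}D(\omega_2)\cdots L_{s_\ell}D(\omega_\ell)\big]_{ab}\Big|\le n^{-0.3}.$$

*(ii) At most $n^{0.2}$ nodes lie on cycles of $G$ of length at most $2c_1\log n$, double edges included.*

*Proof.* First let the rate matrix be deterministic and bounded, with hints independent of $G$. A path with its decorations is a tree on $O(\ell)$ nodes whose inner nodes have no further edges. Sum its probability over the labels and identities of its nodes. Each node with label $b$ can be chosen in $n\pi_b(1+O(n^{-1/3}))$ ways. The total rate of forbidden edges at each inner node differs from its value on the tree by $O(n^{-1/3})$. Hence $\mathbb EN/(n\pi_a)$ is the displayed entry, which is at most $C^\ell$, times $1+O(\ell n^{-1/3})$.

Inner nodes have bounded degree and form a connected set, so a given node is an inner node for at most $C^\ell$ such paths. Adding one edge, or one unit to a hint, thus changes $N$ by at most $C^\ell\le n^{0.1}$ when $c_1$ is small. Edges and hints form a Poisson process of total intensity $O(n)$. Condition on its number of points, which is within $n^{0.55}$ of its mean except with probability $\exp(-n^{\Omega(1)})$. McDiarmid's inequality then gives $|N-\mathbb EN|\le n^{2/3}$, except with probability $\exp(-n^{\Omega(1)})$. A union bound over words proves (i) with a failure probability of this size.

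In the algorithm, the rate matrix $w$ depends on the data. By (2) it is bounded, and it is determined by a bounded number of integers in $[0,n]$. So it takes $n^{O(1)}$ values. Factor the joint law in the order in which the hints are generated, and bound the conditional probability of each new pair of columns of $w$ by one. This gives
$$\Pr\{w=w_0,\ (G,Y)\in\mathcal E\}\le\Pr\nolimits_{w_0}\{(G,Y)\in\mathcal E\},$$
where $\Pr_{w_0}$ refers to independent hints with rate matrix $w_0$. Summing over $w_0$ proves (i).

The expected number of nodes in (ii) is $O(C^{c_1\log n})$, so Markov's inequality proves (ii). ∎

### A.2 Choice of the weight

The norm of a nonnegative matrix $N$ is the supremum of $\langle u,Nv\rangle$ over nonnegative unit vectors. So $\|\Gamma(g_\ell^2)\|^{1/2}$ is a supremum of $L^2$ seminorms of $g_\ell$, and $|\cdot|$ satisfies the triangle inequality. For weights of a single length each, $(g*g')^2=g^2*g'^2$. It follows that, for all weights,
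$$\Gamma(g*g')=\Gamma(g)\Gamma(g'),\qquad |g*g'|\le|g|\,|g'|.$$
The series $\Gamma(g)$ converges absolutely by the Cauchy–Schwarz inequality.

The hint laws of distinct cells are linearly independent, because their generating functions are distinct exponentials. Each cell $\beta$ therefore has a bounded function $\varphi_\beta$ with $\mathbb E[\varphi_\beta(Y_i)\mid z_i=a]=\mathbf 1_\beta(a)$.

Let $E_\beta=\operatorname{diag}(\mathbf 1_\beta)$, and let $\mathcal A$ be the algebra generated by $L_\pm$ and the $E_\beta$. It contains $I$ and is closed under adjoints. If $w$ is equitable, every element of $\mathcal A$ preserves $\mathcal H$ and hence commutes with $\Pi$. In that case, induction on $R$ shows that the law of a decoration depends only on the cell of the root. Thus $D(\omega)\in\mathcal A$, and $\Gamma(g)\in L_+\mathcal A+L_-\mathcal A$.

**Lemma 2.** *Let $w$ be equitable but not stable. There are an orthogonal projection $U\ne0$ with $U=\Pi U=\sum_sL_sX_s$ for some $X_\pm\in\mathcal A$, and a finitely supported weight $g$, such that*
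$$\|\Gamma(g)-U\|<0.01,\qquad|g|<0.01 .$$
*Both inequalities persist for all rate matrices near $w$.*

*Proof.* The Perron vector of $L_++L_-$ is the limit of the normalized vectors $(L_++L_-)^j\mathbf 1$, so it lies in $\mathcal H$. Its eigenvalue is simple, so the projection $J$ onto it is a polynomial in $L_++L_-$. The matrix $E_\beta JE_\beta$ is a positive multiple of the projection onto $\mathbf 1_\beta$. Hence $\Pi\in\mathcal A$.

By instability, there are open weights $g^{(j)}$ with $|g^{(j)}|\to0$ and $\|\Gamma(g^{(j)})\Pi\|=1$. Along a subsequence, $\Gamma(g^{(j)})\Pi\to S$ for some nonzero $S\in\mathcal A$. The Moore–Penrose inverse $S^+$ is a polynomial in $S^*S$ times $S^*$, so it lies in $\mathcal A$. Put $X=\Pi S^+$ and $U=SS^+$. Then $\Gamma(g^{(j)})X\to U$, and $U$ has the stated form.

Write $X$ as a linear combination of products $E_{\beta_0}L_{s_1}E_{\beta_1}\cdots L_{s_r}E_{\beta_r}$. To multiply $\Gamma(g^{(j)})$ on the right by such a product, first multiply $g^{(j)}$ by $\varphi_{\beta_0}$ of the root hint of its last decoration. This gives $\Gamma(g^{(j)})E_{\beta_0}$, since $g^{(j)}$ is open. Then concatenate the length-one weights $\mathbf 1\{s=s_i\}\varphi_{\beta_i}$. We obtain a weight $g$ with $\Gamma(g)=\Gamma(g^{(j)})X$ and $|g|\le C|g^{(j)}|$, where $C$ does not depend on $j$.

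Take $j$ large, and restrict $g$ to a large finite set of words. After this restriction, $\Gamma(g)$ and $|g|$ are continuous in the rate matrix. ∎

### A.3 One refinement

**Lemma 3.** *Let $w$ not be stable, and let $\delta_0,\zeta_0>0$. There are a neighborhood $O$ of $w$, a compact set $\mathcal K\subset[0,\infty)^K$ and a procedure with these properties.*

*(i) Every $\mu\in\mathcal K$ has $L_s\mu\notin\mathcal H$ for some $s$.*

*(ii) If the actual rate matrix is in $O$, the procedure returns $x\in\{0,1\}^n$ with $\bar x\in\mathcal K$, except with probability $\zeta_0+o(1)$. It uses reserve of length at most $\delta_0$ and $O((\log\log n)^2)$ bits of guesses.*

*Proof.* Suppose first that $w$ is not equitable. If $L_s\mathbf 1\notin\mathcal H$ for some $s$, take $x\equiv1$. Otherwise choose $\beta,s$ with $L_s\mathbf 1_\beta\notin\mathcal H$. Set $x_i=1$ with probability $\{1+\varphi_\beta(Y_i)/H\}/2$, where $H=\sup|\varphi_\beta|$. Apply Lemma 1 with $\ell=1$ and $\Omega$ large. For $O$ small, $\bar x$ is as close as we wish to $\mathbf 1$ in the first case, and to $(\mathbf 1+\mathbf 1_\beta/H)/2$ in the second. Let $\mathcal K$ be a small closed ball around that vector.

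Now let $w$ be equitable. Take $U$ and $g$ from Lemma 2, and let $\Gamma=\Gamma(g)$ be computed from the actual rate matrix.

*Step 1: the path matrices.* For $m\in\mathbb R^K$, write $m(z)=(m_{z_i})_{i\le n}$. For small $c>0$ and all $1\le k\le c\log n$,
$$\|B^s\|_{\rm op}\le C^k,\qquad \Big\|\sum_sL_s\overline{B^sm(z)}-\Gamma^km\Big\|\le n^{-1/4}\|m\|,\qquad \frac1n\|B^s\|_F^2\le C\,10^{-4k}+n^{-1/4}. \tag{5}$$
The first bound holds because the relevant paths use only nodes of bounded degree, so absolute row and column sums are at most $C^k$. The second follows by summing Lemma 1(i) over at most $C^k$ words, with coefficients at most $C^k$.

For the third, expand $(B^s_{jv})^2$ over pairs of paths. By Lemma 1(i) and the positivity of $L_s$, equal paths contribute at most $C\|\Gamma((g^{*k})^2)\|+C^kn^{-0.3}$. Moreover $\|\Gamma((g^{*k})^2)\|\le|g^{*k}|^2\le10^{-4k}$. Two distinct paths with the same ends contain a short cycle. By Lemma 1(ii), such pairs contribute at most $C^kn^{-0.8}$.

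*Step 2: states.* Let $x^\pm\in\mathbb R^n$ be already computed, and put $y=(2\tau/\delta)\sum_sF^sx^s$ with a new batch. Given the past, the coordinates of $y$ are independent, with mean vector $m(z)$ and variances at most $\tilde v$, where
$$m=\sum_sL_s\overline{x^s},\qquad \tilde v=\frac C{\delta n}\sum_s\|x^s\|_2^2. \tag{6}$$
Let $\mathcal C=\{m:\|(I-U)m\|\le\|Um\|\}$. We say that $y$ has *state* $(m,v)$ if $m\in\mathcal C$ and $\tilde v\le v$. Put
$$\gamma=\|Um\|^2/v,\qquad\Delta=\min(n\gamma,1/\gamma)\le\sqrt n .$$
For $m\in\mathcal C$ we have $\|\Gamma m-Um\|\le0.015\|Um\|$. By induction,
$$0.98^k\|Um\|\le\|U\Gamma^km\|\le1.02^k\|Um\|,\qquad\|(I-U)\Gamma^km\|\le0.02\,\|U\Gamma^km\|. \tag{7}$$

*Step 3: the start.* Let $\Delta_0$ be a large constant, and let $\phi$ be a unit vector with $U\phi=\phi$. Guess the labels of the first $\lceil\log\log n\rceil$ nodes, and pick $N_0$ of them from each community. Set $x^s_j=\pi_a(X_s\phi)_a$ at the picked nodes of community $a$, and $x^s_j=0$ elsewhere. With a batch of length $\delta_0/2$, (6) gives the state $m=(N_0/n)\phi$, $v=CN_0/(\delta_0n)$. Choose the constant $N_0$ so that $n\gamma\ge\Delta_0$.

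*Step 4: one inner iteration.* Suppose that $\Delta\ge\Delta_0$. Guess $k=\lfloor c\log\Delta\rfloor$ and apply (3). This $k$ depends on the state, but not on the batch that produced $y$. Let $m'$ and $\tilde v'$ be given by (6) with $x^s=B^sy$. Averaging over $y$ and using (5),
$$\mathbb E\|m'-\Gamma^km\|^2\le n^{-1/2}\|m\|^2+C^kv/n,$$
$$\mathbb E\tilde v'\le C2^k\big\{v\,(10^{-4k}+n^{-1/4})+C^k\|m\|^2\big\}.$$
We have $v/n\le\|Um\|^2/\Delta$ and $\|m\|^2\le2\|Um\|^2\le2v/\Delta$. Take $c$ so small that $(10^4C)^k\le\Delta^{1/2}$. The two expectations are then at most $3\cdot10^{-4k}\|Um\|^2$ and $4C2^k10^{-4k}v$.

For large $\Delta_0$, Markov's inequality shows that, except with probability $2^{-k}$,
$$\|m'-\Gamma^km\|\le10^{-k}\|Um\|,\qquad\tilde v'\le v':=10^{-2k}v .$$
By (7), $m'\in\mathcal C$ and $2^{-k}\le\|Um'\|/\|Um\|\le2^k$. So $y'$ has state $(m',v')$, with $\gamma'\ge25^k\gamma$.

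*Step 5: the schedule.* Iterate until $\gamma>1/\Delta_0$. Until then $\Delta\ge\Delta_0$, so $k\ge k_0:=\lfloor c\log\Delta_0\rfloor$. We may assume that $k_0>1/c$. The values of $\log\gamma$ that give a particular $k$ lie in two intervals of length $1/c$, and an iteration raises $\log\gamma$ by more than $k$. Hence each $k$ is used at most twice.

The total batch length and the total failure probability are thus each at most $2\sum_{k\ge k_0}2^{-k}$. This is below $\min(\delta_0/2,\zeta_0)$ for large $\Delta_0$. Each iteration raises $\log\gamma$ by at least $(c/2)\log\Delta$, so there are $O(\log\log n)$ iterations. Each guess of $k$ costs $O(\log\log n)$ bits.

*Step 6: rounding.* Guess a power of two and rescale $y$ so that $1\le\|Um\|\le2$. This costs $O(\log\log n)$ bits. Now $v\le4\Delta_0$, so $\mathbb Ey_i^2$ is bounded by a constant. Clip $y_i$ to $[-H,H]$, with the constant $H$ so large that each mean changes by at most $1/4$. Set $x_i=1$ with probability $(1+y_i/H)/2$.

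The $x_i$ are conditionally independent, and $U\mathbf 1=0$. Therefore, with probability $1-o(1)$,
$$\bar x\in\mathcal K:=\{\mu\in[0,2]^K:\|U\mu\|\ge1/(4H)\}.$$
If $L_s\mu\in\mathcal H$ for both $s$, then $U\mu=\Pi U^*\mu=\Pi\sum_sX_s^*L_s\mu=0$. This proves (i). ∎

### A.4 Induction on the number of cells

Let $\delta_0=(1-\tau)/(4K)$, and use batches of this length in (2). We prove the following claim by induction on $r$.

*Every $w$ with at least $K-r$ cells has a neighborhood from which some procedure, using at most $r$ refinements, reaches a fixed compact subset of $\mathcal T$, except with probability $r\zeta_0+o(1)$.*

Suppose that $w$ is stable. This includes the case $r=0$, where $\Pi=0$. Take the local rule given by the hypothesis. Since $\mathcal T$ is open, we may make the rule constant outside a finite set of decorations. Its confusion matrix on the tree is continuous in the rate matrix. Lemma 1 with $\ell=1$, and independent randomization at the nodes, prove the claim.

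Otherwise apply Lemma 3 and append the hints (2). The new columns lie in the compact set $\mathcal K'=\{(\delta_0/2\tau)(L_+\mu,L_-\mu):\mu\in\mathcal K\}$. For every $w'\in\mathcal K'$, the matrix $(w,w')$ has more cells than $w$, so the induction hypothesis gives it an open neighborhood. Finitely many of these cover $\{w\}\times\mathcal K'$. After shrinking $O$, they also cover $O\times\mathcal K'$. Guess one that contains the actual rate matrix, and continue with its procedure. This proves the claim.

Apply the claim to the matrix with no columns. Only finitely many procedures occur, and less than half of the reserve is used. Runs that exceed the bounds above on $k$, on the number of iterations or on the reserve are abandoned. There are $n^{o(1)}$ runs. An inner iteration costs $nC^k\le n^{1+\zeta/2}$ operations if $c$ is chosen small in each application of Lemma 3. Taking $\zeta_0$ small proves Proposition 1. ∎

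## Appendix B Proof of Proposition 2

A *channel* $\mathsf N$ produces an observation $O$ from a label $z$. For $z\sim p$ and $h\in\mathbb R^K$, put $V_{\mathsf N}(p,h)=\operatorname{Var}(\mathbb E[h(z)\mid O])$. Choose $\kappa>0$ below all entries of $\pi$ and of the row-normalized matrices $L_\pm$. Let $\mathcal S$ be the set of laws with all entries at least $\kappa$. Write $\mathsf N\preceq\mathsf N'$ if $V_{\mathsf N}(p,h)\le V_{\mathsf N'}(p,h)$ for all $p\in\mathcal S$ and all $h$.

For $u\in(0,1)$, let $\mathcal B_{u,\epsilon}\mathsf N$ be the channel that observes three things in the tree of density $t$:

- hints at the root with rate matrix $uw$;
- the root label, with probability $\epsilon$;
- the sign and an $\mathsf N$-observation of each child.

Let $\mathsf H_{u,\epsilon}$ observe the whole tree, with such hints and revealed labels at every node. Put $\mathsf H_u=\mathsf H_{u,0}$. Since $w$ is equitable, the law of an $\mathsf H_u$-observation depends only on the cell of the root.

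**Step 1: $\mathcal B_{u,\epsilon}$ preserves $\preceq$.** Condition on the number and signs of the children, and change their channels one at a time. Condition also on all observations except that of the child being changed. The law of its label is then a mixture of rows of a row-normalized $L_s$, so it belongs to $\mathcal S$. Let $h'$ be the conditional mean of $h(z_{\rm root})$ as a function of that label. The child's observation updates the means of $h(z_{\rm root})$ and $h'(z_{\rm child})$ in the same way. The law of total variance gives the assertion.

**Step 2: a strict gain between cells.** Fix $u<u'<1$. For $p\in\mathcal S$ and $h$ of $p$-mean zero, write $h=h_0+h_1$, where $h_0$ is the conditional mean of $h$ given the cell. Norms of $h_0$ and $h_1$ are taken in $L^2(p)$, and we omit $p$ from $V$. There is $c>0$, independent of $p$ and $h$, such that
$$V_{\mathcal B_{u,0}\mathsf H_{u'}}(h_0)\le V_{\mathsf H_{u'}}(h_0)-2c\|h_0\|^2. \tag{8}$$

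Indeed, $\mathsf H_{u'}$ is equivalent to $\mathcal B_{u,0}\mathsf H_{u'}$ together with extra root hints of rate $(u'-u)w$. Consider the event that the root has no children and zero hints at rate $uw$. On this event the posterior has full support. The laws of the extra hints are linearly independent across cells, so they change the posterior mean of $h_0$ unless $h_0=0$. The law of total variance and compactness give (8).

**Step 3: decay inside cells.** Let $O$ be an observation from $\mathcal B_{u,0}^\ell\mathsf H_{u'}$. We claim that
$$\chi_\ell:=\mathbb E\sum_{v\text{ at depth }\ell}\big(\mathbb E[h_1(z_{\rm root})\mid O,z_v]\big)^2\le C(t/\tau)^\ell\|h_1\|^2. \tag{9}$$

By the Mecke formula, the sum over $v$ is an integral over a path with labels $a_0,\dots,a_\ell$ and signs $s_1,\dots,s_\ell$. The path has mass $p_{a_0}\prod_i(t/\tau)(L_{s_i})_{a_{i-1}a_i}$, and conditionally independent observed subtrees are attached to its nodes. The subtree at $v$ is irrelevant given $z_v$.

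By Jensen's inequality, the integral can only increase if we observe more. So we may replace the subtree at the root by the root's cell. We may also replace the other subtrees by trees of density $\tau$ with hints $w$, of which they are thinnings. By martingale convergence, these trees can be approximated by decorations. Write $T(\xi)=L_{s_1}D(\omega_1)\cdots D(\omega_{\ell-1})L_{s_\ell}$ for a word without its last decoration. Then
$$\chi_\ell\le(t/\tau)^\ell\sup_R\sum_{\beta,b}S_{\beta b},\qquad S_{\beta b}=\sum_{\xi:T(\xi)\ne0}\frac{\big(\sum_{a\in\beta}p_ah_1(a)T_{ab}(\xi)\big)^2}{\sum_{a\in\beta}p_aT_{ab}(\xi)} .$$

Fix $\beta$ and $b$. Define a bounded open weight by
$$g(\xi)=\frac{\sum_{a\in\beta}p_ah_1(a)T_{ab}(\xi)}{\sum_{a\in\beta}p_aT_{ab}(\xi)},$$
with $g(\xi)=0$ when $T(\xi)=0$. The vector $(\mathbf 1_\beta(a)p_ah_1(a)/\pi_a)_a$ lies in $\mathcal H^\perp$. Since $\Gamma(g)$ commutes with $\Pi$, stability gives
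$$S_{\beta b}=\sum_{a\in\beta}p_ah_1(a)\Gamma(g)_{ab}\le C\|h_1\|\,\|\Gamma(g)\Pi\|\le C\|h_1\|\,|g| .$$
The first and last factors of $T(\xi)$ are fixed positive matrices. So all entries of $T(\xi)$ are within a constant factor of one another, and $|g|^2=\|\Gamma(g^2)\|\le CS_{\beta b}$. Hence $S_{\beta b}\le C\|h_1\|^2$, uniformly in $\ell$, $R$ and $p$. This proves (9).

**Step 4: a channel that bounds seeded BP.** Let $\mathsf N$ be $\mathsf H_{u'}$ together with the root label revealed with probability $x$. Then
$$V_{\mathsf N}(h)=(1-x)V_{\mathsf H_{u'}}(h_0)+x\|h\|^2\ge V_{\mathsf H_{u'}}(h_0)+x\|h_1\|^2. \tag{10}$$

Take $\epsilon=x^2$ and $\mathsf N'=\mathcal B_{u,\epsilon}^\ell\mathsf N$. This channel observes $O$ from Step 3 and the labels on a random set of nodes. Given the tree, that set is independent of the labels and hints. For a constant $C_\ell$ depending on $\ell$, the set is nonempty with probability at most $C_\ell x$. It is neither empty nor a single node at depth $\ell$ with probability at most $C_\ell x^2$.

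The observation $O$ can be simulated from $\mathcal B_{u,0}\mathsf H_{u'}$ by thinning hints, and $\mathbb E[h_1\mid O]=0$. So (8) and (9) give
$$V_{\mathsf N'}(h_0)\le V_{\mathsf H_{u'}}(h_0)-(2c-C_\ell x)\|h_0\|^2,\qquad V_{\mathsf N'}(h_1)\le\{C(t/\tau)^\ell x+C_\ell x^2\}\|h_1\|^2 .$$
Choose $\ell$ large. For all sufficiently small $x$, we then have $C_\ell x\le c$ and $(1+1/c)V_{\mathsf N'}(h_1)\le x\|h_1\|^2$. Since $V_{\mathsf N'}(h_0)\le\|h_0\|^2$,
$$V_{\mathsf N'}(h)\le(1+c)V_{\mathsf N'}(h_0)+(1+1/c)V_{\mathsf N'}(h_1)\le V_{\mathsf H_{u'}}(h_0)+x\|h_1\|^2 .$$
By (10), $\mathcal B_{u,\epsilon}^\ell\mathsf N\preceq\mathsf N$. Start from the empty channel and iterate, using Step 1. Martingale convergence gives $\mathsf H_{u,\epsilon}\preceq\mathsf N$.

**Step 5: removing the revealed labels.** The function $f(u)=\sum_aV_{\mathsf H_u}(\pi,\mathbf 1_{\{a\}})$ is nondecreasing. Choose $u$ to be a continuity point. Let $p^\epsilon$ and $p^0$ be the root posteriors under $\mathsf H_{u,\epsilon}$ and $\mathsf H_u$. Step 4 gives
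$$\limsup_{\epsilon\to0}\ \mathbb E\sum_a\{p^\epsilon(a)-p^0(a)\}^2\le f(u')-f(u).$$
Letting $u'\downarrow u$ shows that the limit is zero.

For any seeded estimator $\hat z$, it follows that
$$\Pr(z_{\rm root}=a,\hat z=b)=\mathbb E[p^\epsilon(a)\mathbf 1\{\hat z=b\}]=\mathbb E[p^0(a)\mathbf 1\{\hat z=b\}]+o(1),$$
uniformly in $\hat z$ as $\epsilon\to0$. The last expectation is attained by an unseeded estimator, which draws from the conditional law of $\hat z$ given the tree and the hints. By martingale convergence, that estimator can be approximated by one of finite depth. Its input is obtained by thinning a tree of density $\tau$ with hints $w$, so it is a local rule. ∎

## Appendix C Proofs of Theorem 1 and Corollary 1.1

For part (a), choose $\tau\in(t,1)$ and let $\mathcal T$ be a small neighborhood of $\rho$. Proposition 2 verifies the hypothesis of Proposition 1.

To select from the list, we use the second half of the reserve. Let $\mathcal A_0$ be the span of the nonempty products of $L_+$ and $L_-$, and let $\rho_{\cdot c}$ denote a column of a confusion matrix.

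**Lemma 4.** *Fix $S_1,\dots,S_r\in\mathcal A_0$ and $c_1,\dots,c_r\in[K]$. With probability $1-o(1)$, the quantity $\sum_a\pi_a\prod_j(S_j\rho_{\cdot c_j}(\hat z))_a$ can be estimated within $o(1)$ for all listed $\hat z$. This takes $n^{1+o(1)}$ operations and any fixed positive length of reserve.*

*Proof.* By linearity, assume that each $S_j$ is a product. Replace each factor $L_s$ by $(2\tau/\delta)F^s$, using a separate batch of constant length for every factor. Apply the $j$th product to the indicator vector of $\{i:\hat z_i=c_j\}$, obtaining $y^{(j)}$. The statistic $n^{-1}\sum_i\prod_jy_i^{(j)}$ has the required mean up to $o(1)$.

This statistic is a normalized count of maps from a fixed tree into the network, with each tree edge in its own batch. Expand its second moment using $\mathbb EF_eF_{e'}=\mathbb EF_e\,\mathbb EF_{e'}+\mathbf 1\{e=e'\}\mathbb EF_e$. A nonempty set of shared tree edges with $j$ components contributes $O(n^{-j})$. So the variance is $O(1/n)$. Chebyshev's inequality at level $n^{-1/4}$ and a union bound over the list finish the proof. ∎

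If $M^\pm$ have no common null vector, then $L_+^2+L_-^2$ is invertible. By the Cayley–Hamilton theorem, $I\in\mathcal A_0$. Lemma 4 then estimates any fixed moment of the measure that puts mass $\pi_a$ on row $a$ of $\rho(\hat z)$.

By the Stone–Weierstrass theorem, any continuous function $\Phi$ of the confusion matrix that depends only on this measure is a uniform limit of polynomials in its moments. We can therefore maximize $\Phi$ over the list to any fixed precision. Mutual information and the entropy of $\hat z$ depend only on the measure, so $\Phi=\mathrm{NMI}$ proves (b). When $\pi$ is uniform, the measure determines the rows up to order. Taking $-\Phi$ to be the distance to $\rho$, minimized over row permutations, proves (c).

Finally, the monotone function $\mathrm{acc}$ has at most countably many discontinuities. At a continuity point $t$, apply (c) to the rates $tM^\pm$ and a maximizer in $\mathcal R(t')$, with $t'<t$ close to $t$. This proves Corollary 1.1. ∎

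## Appendix D Proof of Theorem 2

**Part (a).** Multiplying the rates by $\tau$ multiplies $\lambda_1$ and $\lambda_2$ by $\tau$ and leaves $\theta$ unchanged. Choose $\tau<1$ so that the hypotheses still hold, and let all symbols refer to $L_\pm$. We show that every stable $w$ separates two communities of one meta-group. There are two partitions to exclude.

Suppose that $w$ has one cell. The open weight $g=\prod_{i\le\ell}e_{s_i}/d_{s_i}$ has $\Gamma(g)\nu=\lambda_1^\ell\nu$ and $|g|^2=\lambda_1^\ell$. Since $\lambda_1>1$, $w$ is not stable.

Suppose that the cells are the two meta-groups. Define functions of decorations by
$$Z_1=\varphi_+-\varphi_-,\qquad Z_{R+1}=\lambda_1^{-1}\sum_{\text{children}}(e_s/d_s)\,Z_R,$$
where $s$ is the child's sign and $Z_R$ is evaluated on its subtree. Then $\mathbb E[Z_R\mid a]=\nu(a)$. The variance formula for compound Poisson sums gives
$$\max_a\mathbb E[Z_{R+1}^2\mid a]\le1+\lambda_1^{-1}\max_a\mathbb E[Z_R^2\mid a].$$
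So $\mathbb E[Z_R^2\mid a]\le1/q+o(1)$ as $R\to\infty$, where $q=1-1/\lambda_1$.

Put $r=(1-\theta)/(1+3\theta)$ and $\psi=1+rqZ_R$. With $\alpha_0=1+r^2q$ and $\alpha_1=2rq$,
$$\mathbb E[\psi\mid a]=1+rq\,\nu(a),\qquad\mathbb E[\psi^2\mid a]\le\alpha_0+\alpha_1\nu(a)+o(1).$$
Take the open weight $g=\prod_{i\le\ell}(f_{s_i}/d_{s_i})\prod_{i<\ell}\psi(\omega_i)$. On contrasts supported in $\{\nu=1\}$, the matrix $\Gamma(g)$ acts as multiplication by $\lambda_2^\ell(1+rq)^{\ell-1}$.

The matrix $\sum_s(f_s/d_s)^2L_s$ has eigenvalue $\lambda_2$ on $\mathbf 1$, and eigenvalue $\vartheta\lambda_2$ on $\nu$ for some $|\vartheta|\le\theta$. All factors of $\Gamma(g^2)$ are nonnegative and preserve the span of $\mathbf 1$ and $\nu$. Hence $\limsup_\ell\|\Gamma(g^2)\|^{1/\ell}\le\lambda_2\varrho+o(1)$, where $\varrho$ is the larger root of
$$(\varrho-\alpha_0)(\varrho-\vartheta\alpha_0)=\vartheta\alpha_1^2 .$$
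If $\varrho>\alpha_0$, then $\varrho-\vartheta\alpha_0\ge1-\theta$. In every case, since $q\le1$,
$$\varrho\le\alpha_0+\frac{\theta\alpha_1^2}{1-\theta}\le1+r^2q\,\frac{1+3\theta}{1-\theta}=1+rq .$$
So $\|\Gamma(g)\Pi\|^2/|g|^2$ grows at exponential rate at least $\lambda_2(1+rq)-o(1)$. By (4), this exceeds one for large $R$, and $w$ is not stable.

Let $\Pi_0$ be the projection onto contrasts inside the meta-groups. Put $\Psi(\rho)=\sum_c\|\Pi_0\rho_{\cdot c}\|^2$ and $\mathcal T=\{\Psi>0\}$. For a stable $w$, two communities of one meta-group have different hint laws. Some rule that uses only the root hint therefore has its confusion matrix in $\mathcal T$. By Proposition 1, the list contains a labeling with $\Psi$ bounded below by a positive constant.

The matrices $L_\pm$ commute. The pair $(f_+,f_-)$ differs from $(0,0)$, $(e_+,e_-)$ and $(d_+,d_-)$, because $\lambda_2$, $\eta_{\rm bt}$ and $p_{\rm bt}$ are positive. Polynomial interpolation gives $\Pi_0\in\mathcal A_0$. Lemma 4 then estimates $\Psi$ on the list, and the labeling with the largest estimate splits a meta-group with a constant margin.

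**Part (b).** We use Theorem 2 of Polyanskiy and Wu (2018). For independent binary labels $u_i$ observed through independent pairwise channels, it gives $I(u_i;u_j\mid A)\le\Pr(i\leftrightarrow j)\log2$. The probability refers to bond percolation in which each pair is open with the Kullback–Leibler contraction coefficient of its channel. For a channel with two output laws $Q_0,Q_1$, that coefficient is
$$\sup_{0<x<1}\ x(1-x)\sum_y\frac{\{Q_1(y)-Q_0(y)\}^2}{xQ_1(y)+(1-x)Q_0(y)} .$$

Reveal the meta-group of every node, and let $u_i=\pm1$ give its community within that meta-group. Pairs across meta-groups carry no further information. Inside a meta-group, the coefficient is at most
$$\frac4n\sum_s\frac{f_s^2}{\min(r_s^{\rm in},r_s^{\rm bt})}+O(n^{-2}).$$
A meta-group has $n/2+o(n)$ nodes with probability $1-o(1)$. By hypothesis the percolation is then subcritical, so $\Pr(i\leftrightarrow j)=O(1/n)$ for $i\ne j$.

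By symmetry, $\mathbb E[u_i\mid A]=0$. Pinsker's inequality therefore gives $\mathbb E|\mathbb E[u_iu_j\mid A]|\to0$. For any estimator $x\in\{0,1\}^n$, it follows that $\mathbb E(n^{-1}\sum_ix_iu_i)^2\to0$, where the sum runs over either meta-group. Applying this to the indicator of each output label proves (b). ∎
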